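# Optimal community detection in degree-corrected weighted networks with an unknown edge distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In the degree-corrected distribution-free model, edge weights are drawn from an unspecified family of distributions indexed by the mean. We show that, for a broad class of families with monotone likelihood ratio, not knowing the family costs nothing in the error exponent. For an explicit divergence $D$, the best possible number of misclassified nodes is $n^{1+o(1)}e^{-D}$, and exact recovery has a sharp threshold at $D=\log n$. One polynomial-time algorithm attains this exponent to any prescribed precision. It is not given the family, the degree parameters, the connectivity matrix or the number of communities. The weights may be discrete, signed or heavy-tailed, and their densities may be discontinuous. For uniform weights the algorithm separates communities whose means differ by order $(\log n)/n$, far below what any guarantee based on means and variances can reach. We also show that the result is false without monotonicity.

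## Introduction

The limits of community detection in unweighted networks are known precisely. Abbe and Sandon [1] found the exact recovery threshold of the stochastic block model. For the degree-corrected model of Karrer and Newman [2], Gao, Ma, Zhang and Zhou [3] found the minimax error exponent with assortative Bernoulli edges. Arts [4] recently gave a sufficient condition for exact recovery with Poisson edges and conjectured that it is sharp. In all these results the form of the edge distribution is known.

For weighted networks it is rarely known. Qing [5] therefore proposed the Degree-Corrected Distribution-Free Model (DCDFM), which prescribes the expected adjacency matrix and leaves the family $\mathcal F$ of edge distributions arbitrary. The spectral algorithm nDFA of [5] is consistent, with an error bound inversely proportional to the signal-to-noise ratio. This leaves the basic question about the model open: can a method that does not know $\mathcal F$ do as well as the best method that does?

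Xu, Jog and Loh [6] answered this positively without degree correction, when there are just two unknown smooth densities. With degree correction, almost every pair of nodes has its own distribution. To learn $\mathcal F$ one must know which pairs have nearly equal means, and to know this accurately enough one must use $\mathcal F$. Related adaptation results cover low-rank matrices in additive noise of finite Fisher information [7] and, up to polylogarithmic factors, a single location parameter in irregular noise [8]. They do not give recovery thresholds, and the noise in DCDFM need not be additive.

We answer the question under Assumptions 1 and 2 below, which cover every distribution named in [5].

(a) We define a divergence $D$ and prove that, below the threshold $D=\log n$, every estimator misclassifies at least $n^{1-\eta}e^{-D}$ nodes, even if it knows $\mathcal F$ (Theorem 2). Here $\eta>0$ is arbitrarily small.

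(b) We give a polynomial-time algorithm, aDFA, that misclassifies at most $n^{1+\eta}e^{-D}$ nodes without knowing $\mathcal F$ (Theorem 1). It also finds the number of communities, a problem left open in [5].

(c) The gain can be polynomial. Uniform and Gamma weights with identical means and variances have thresholds $2(\log n)/n$ and $\sqrt{8\log n/(3n)}$, and aDFA attains both (Example 4). Without monotone likelihood ratio, such adaptation is impossible (Proposition 1).

The main new step halves the entrywise error of an estimate of the mean matrix. It can be repeated until the information limit is reached. It draws on isotonic estimation of likelihood ratios [9], the energy increment argument of Frieze and Kannan [10], the use of an unknown monotone link in the Isotron [11], and Birgé's selection by robust tests [12]. Refining a spectral estimate node by node is standard [3, 6].

***Notations.*** For a matrix, $\|M\|$, $\|M\|_F$ and $\|M\|_\infty$ are the spectral, Frobenius and entrywise maximum norms, $M_i$ is row $i$, and $[M]_\kappa$ is a best approximation of rank at most $\kappa$. For a vector, $|y|_V^2=|V|^{-1}\sum_{j\in V}y_j^2$. For a measure $G$, write $G\psi=\int\psi\,dG$ and $\|\psi\|_G^2=G\psi^2$. For laws $G_0,G_1$ with densities $g_0,g_1$, set
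$$d_s(G_0,G_1)=1-\int g_0^{1-s}g_1^s\quad(0<s<1),\qquad h^2=d_{1/2}.$$
Thus $h$ is the Hellinger distance. Since $d_s$ is nonnegative and concave in $s$, we have $d_s\le2h^2$. The symbol $\beta$ denotes the reciprocal of a large even integer. Every nonnegative concave function $\phi$ on $(0,1)$ satisfies
$$\max_{\Sigma_\beta}\phi\ge(1-2\beta)\sup\phi,\qquad \Sigma_\beta=\{\beta,2\beta,\dots,1-\beta\}.\tag{1}$$
We write $G_0\preceq G_1$ if $g_0(a)g_1(b)\ge g_0(b)g_1(a)$ whenever $a<b$.

An integer $\kappa\ge2$ and a number $\eta\in(0,1/2)$ are fixed throughout. Positive constants $c,C$ depend only on them, and subscripts show further dependence. The symbols $O$ and $o$ refer to $n\to\infty$ with all tuning constants fixed.

## Degree-Corrected Distribution-Free Model

Node $i\in[n]$ has a label $\ell(i)\in[K]$, where $K\ge2$, and a degree parameter $\theta(i)$. The pairs $(\ell(i),\theta(i))$ are independent and identically distributed. For a symmetric $K\times K$ matrix $P$, let
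$$\Omega(i,j)=\theta(i)\theta(j)P(\ell(i),\ell(j)).$$
Let $\mathcal F=(F_x)_{x\in J}$ be a dominated family of laws on $\mathbb R$ in which $F_x$ has mean $x$. Given the labels and degree parameters, the weights $A(i,j)=A(j,i)\sim F_{\Omega(i,j)}$ are independent for $i<j$. All parameters, including $\mathcal F$, may depend on $n$.

**Assumption 1.** Each label has probability at least $1/\kappa$. Given $\ell(i)=k$, the parameter $\theta(i)$ lies in a closed interval $T_k\subset[1/\kappa,1]$, on which it has a $\kappa$-Lipschitz density with values in $[1/\kappa,\kappa]$. Each $T_k\cap T_l$ has length at least $1/\kappa$. Also $|P(k,l)|\ge1/\kappa$ for all $k,l$, and $\max_l|P(k,l)|=1$ for every $k$.

The range $P(k,l)T_kT_l$ of a block of $\Omega$ is an interval of length at least $\kappa^{-3}$. We take $J\subset[-1,1]$ to be a closed interval containing all block ranges. Define
$$\omega(t)=\sup\{h^2(F_x,F_y):x,y\in J,\ |x-y|\le t\}.$$

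**Assumption 2.** For all $x<y$ in $J$:

1. $F_x\preceq F_y$ (monotone likelihood ratio).
2. $h^2(F_x,F_y)\ge\omega(y-x)/\kappa$.
3. $\mathrm{Var}(F_x)\le\sigma^2$, where $1\le\sigma^2\le\kappa n/\log n$ and $\omega(1/\kappa)\le1/(2\sigma)$.

**Remark 1.** Weights are measured in a unit that makes their means of order one. The matrix $P$ may be signed or singular. The overlap of the $T_k$ says that degrees alone do not separate communities. Item 2 says that no part of $J$ is much more informative than another. For Bernoulli edges, the bound on $\sigma^2$ asks for degrees of order at least $\log n$.

For $x\notin J$, let $F_x$ be the law at the nearest point of $J$. A *type* is a pair $u=(k,t)$ with $k\in[K]$ and $t>0$. It is *proper* if $t\in T_k$. For $u=(k,t)$ and $v=(l,t')$, put
$$x_u(j)=t\,\theta(j)P(k,\ell(j)),\qquad |u-v|=\max_a|tP(k,a)-t'P(l,a)|,\qquad\lambda u=(k,\lambda t).$$
The normalization of $P$ gives $|t-t'|\le|u-v|$.

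**Definition 1.** Let
$$D(u,v)=n\sup_{0<s<1}\mathbb E\,d_s(F_{x_u(1)},F_{x_v(1)}).$$
The divergence $D$ is the infimum of $D(u,v)$ over proper types with different labels.

**Lemma 1.**

(a) For $0<t'\le t\le4$ we have $c(t'/t)^2\le\omega(t')/\omega(t)\le Ct'/t$ and $\omega(t)\le Ct/\sigma$. Also $\omega(rt)\le C(r+r^2)\omega(t)$ for all $r\ge0$.

(b) If $u$ is proper, then $cn\,\omega(|u-v|)\le D(u,v)\le2n\,\omega(|u-v|)$.

(c) For $s\in[\beta,1-\beta]$ and any four laws,
$$d_s(G_0',G_1')\le d_s(G_0,G_1)+\beta h^2(G_0,G_1)+C_\beta\{h^2(G_0,G_0')+h^2(G_1,G_1')\}.$$

(d) There is $\tau_\beta>0$ with the following property. Let $u$ be proper and $|u-v|\le4$. If $|u'-u|,|v'-v|\le\tau_\beta|u-v|$ and $|\lambda-1|\le\tau_\beta$, then $D(\lambda u',\lambda v')\le(1+\beta)D(u,v)$.

*Proof.* (a) The triangle inequality gives $\omega(rt)\le\lceil r\rceil^2\omega(t)$. Let $\rho(x,y)=\int\sqrt{f_xf_y}$ and $\Delta_{xy}(a,b)=\sqrt{f_x(a)f_y(b)}-\sqrt{f_x(b)f_y(a)}$. For $x<y<z$, the Cauchy–Binet formula, as used in total positivity [13], gives
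$$\rho(x,y)\rho(y,z)-\rho(x,z)=\iint_{a<b}\Delta_{xy}\Delta_{yz}\ge0.\tag{2}$$
So $-\log\rho$ is superadditive. Cutting an interval of length $t\le\kappa^{-3}$ into $r$ equal parts yields
$$r\,\omega(t/r)/\kappa\le-\log(1-\omega(t))\le2\omega(t).$$
These inequalities, the monotonicity of $\omega$ and item 3 give all the claims.

(b) The upper bound follows from $d_s\le2h^2$. For the lower bound, let $a$ attain the maximum in $|u-v|$. With probability at least $c$, we have $\ell(1)=a$ and $\theta(1)$ lies in the middle third of $T_a$. Then $x_u(1)$ is at distance at least $c$ from the ends of $J$, and $|x_u(1)-x_v(1)|\ge|u-v|/\kappa$. Take $s=1/2$ and use item 2 and (a), noting that $\omega$ is constant on $[2,\infty)$.

(c) We have $d_s=\int\Psi_s(\sqrt{g_0},\sqrt{g_1})$, where $\Psi_s(a,b)=(1-s)a^2+sb^2-a^{2-2s}b^{2s}$. The ratio $\Psi_s(a,b)/(a-b)^2$ is homogeneous of degree zero. It extends to a jointly continuous function of $s\in[\beta,1-\beta]$ and $(a,b)\in[0,\infty)^2\setminus\{0\}$. Put $e=|a-a'|+|b-b'|$. If $e\le c_\beta|a-b|$ with $c_\beta$ small, uniform continuity gives $\Psi_s(a',b')\le\Psi_s(a,b)+\beta(a-b)^2/2$. Otherwise $\Psi_s(a',b')\le C_\beta e^2$. Now integrate.

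(d) By (1), (a) and (c), applied with a smaller constant $\beta'$,
$$(1-2\beta')D(u',v')\le D(u,v)+(\beta'+C_{\beta'}\tau_\beta)\,n\omega(|u-v|).$$
Multiplying both types by $\lambda$ amounts to replacing $\theta(1)$ by $\lambda\theta(1)$. This changes the law of $(\ell(1),\theta(1))$ by at most $C\tau_\beta$ in total variation, and the integrand is at most $C\omega(|u-v|)$. Use (b), choose $\beta'$, and then choose $\tau_\beta$. ∎

The bound $\omega(t)\le Ct/\sigma$ explains why adaptation is possible. Means never have to be resolved more finely than order $(\log n)/n$, and at that resolution order $n\log n$ edges share each value.

## Algorithm: aDFA

For $G_0\preceq G_1$, put $\mu=G_0+G_1$ and define the *score* $\psi=(g_1-g_0)/(g_1+g_0)$. It extends to a nondecreasing function from $\mathbb R$ to $[-1,1]$, and
$$\mu\psi=0,\qquad 2h^2(G_0,G_1)\le\|\psi\|_\mu^2\le4h^2(G_0,G_1).$$
Given empirical laws $\hat G_0,\hat G_1$, the *fitted score* $\hat\psi$ maximizes
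$$\hat{\mathcal L}(\phi)=2(\hat G_1-\hat G_0)\phi-(\hat G_0+\hat G_1)\phi^2$$
over nondecreasing $\phi$. Let $\hat\chi$ be the maximum. This is a weighted isotonic regression of the labels $\mp1$ on the pooled sample. Hence we can take $|\hat\psi|\le1$, and $(\hat G_0+\hat G_1)\hat\psi=0$.

Call $\hat G$ *$\zeta$-accurate* for $G$ if $|(\hat G-G)\phi|\le\zeta\|\phi\|_G+\zeta^2$ for all monotone $\phi:\mathbb R\to[-1,1]$. For any $|\phi|\le1$ and $h=h(G,G')$, the Cauchy–Schwarz inequality gives
$$|(G'-G)\phi|\le\sqrt2\,h\,(\|\phi\|_G+\|\phi\|_{G'}),\qquad\|\phi\|_{G'}\le\|\phi\|_G+\sqrt2\,h.\tag{3}$$
So a law that is $\zeta$-accurate for $G'$ is $C(\zeta+h)$-accurate for $G$.

**Lemma 2.**

(a) With probability at least $1-n^{-3}$, the empirical law of $\nu\le n^2$ independent variables is $C\sqrt{\log n/\nu}$-accurate for the average of their laws.

(b) Let $\hat G_0,\hat G_1$ be $\zeta$-accurate for $G_0\preceq G_1$, and let $h=h(G_0,G_1)$. Then $\|\hat\psi-\psi\|_\mu^2$ and $|\hat\chi-\|\psi\|_\mu^2|$ are at most $C(\zeta h+\zeta^2)$. Also $|G_0(\hat\psi-\psi)|\le C(\zeta^{1/2}h^{3/2}+\zeta^2)$.

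(c) Let $\Lambda(z)=\log\frac{1+(1-2\gamma)z}{1-(1-2\gamma)z}$, where $\gamma>0$ is a sufficiently small constant determined by $\beta$. In the setting of (b), if $h(F,G_0)\le\zeta$ and $s\in[\beta,1-\beta]$, then
$$Fe^{s\Lambda(\hat\psi)}\le1-d_s(G_0,G_1)+3\beta h^2+C_\beta\zeta^2.$$

By reflection, (b) and (c) also hold for $G_1\preceq G_0$ with nonincreasing scores.

*Proof.* (a) Let $G$ be the average law. Let $Z_k$ be the supremum of $|(\hat G-G)(H)|$ over half-lines with $G(H)\le2^{-k}$. Half-lines with the same direction are nested, so symmetrization and Doob's inequality give $\mathbb EZ_k^2\le C2^{-k}/\nu$.

For a monotone $\phi$ with values in $[0,1]$, let $\lambda_k$ be the length of $\{t\ge0:2^{-k-1}<G(\phi>t)\le2^{-k}\}$. Then $\|\phi\|_G^2=\int_0^12t\,G(\phi>t)\,dt\ge\sum_k2^{-k-1}\lambda_k^2$. With $k_0=\lceil\log_2\nu\rceil$,
$$|(\hat G-G)\phi|\le\sum_{k<k_0}\lambda_kZ_k+Z_{k_0}\le\|\phi\|_G\Big(\sum_{k<k_0}2^{k+1}Z_k^2\Big)^{1/2}+Z_{k_0}.$$
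Let $Z(a)$ be the supremum of $|(\hat G-G)\phi|$ over monotone $\phi$ with $|\phi|\le1$ and $\|\phi\|_G\le a$. Splitting $\phi$ into positive and negative parts gives $\mathbb EZ(a)\le C(a\sqrt{\log n/\nu}+1/\nu)$. Talagrand's inequality for independent, not necessarily identically distributed variables [14] states that $Z(a)\le C(\mathbb EZ(a)+a\sqrt{x/\nu}+x/\nu)$ with probability at least $1-e^{-x}$. Take $x=4\log n$ and a union bound over dyadic $a\in[n^{-2},1]$.

(b) The population criterion is $\mathcal L(\phi)=\|\psi\|_\mu^2-\|\phi-\psi\|_\mu^2$. The functions $\phi$, $\phi_+^2$ and $\phi_-^2$ are monotone, so $|\hat{\mathcal L}(\phi)-\mathcal L(\phi)|\le C(\zeta\|\phi\|_\mu+\zeta^2)$. Hence $e=\|\hat\psi-\psi\|_\mu$ satisfies $e^2\le C(\zeta e+\zeta h+\zeta^2)$. This gives the first two claims and $\|\hat\psi\|_\mu\le C(h+\zeta)$. Since $\hat\psi$ is empirically centred, $|\mu\hat\psi|\le C(\zeta h+\zeta^2)$. Finally $2\,dG_0=(1-\psi)\,d\mu$, so $2|G_0(\hat\psi-\psi)|\le|\mu\hat\psi|+2he$.

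(c) Put $G_0^\gamma=(1-\gamma)G_0+\gamma G_1$ and $G_1^\gamma=(1-\gamma)G_1+\gamma G_0$. Then $\Lambda(\psi)=\log(g_1^\gamma/g_0^\gamma)$. Let $\Phi=e^{s\Lambda}-1$. Since $\Phi(\psi)$ has the sign of $g_1-g_0$,
$$G_0\Phi(\psi)\le G_0^\gamma\Phi(\psi)=-d_s(G_0^\gamma,G_1^\gamma)\le-d_s(G_0,G_1)+2\beta h^2.$$
The last step uses Lemma 1(c) and $h^2(G_a,G_a^\gamma)\le\gamma h^2$, and it fixes $\gamma$. On $[-1,1]$ we have $|\Phi(z)|\le C_\beta|z|$ and
$$|\Phi(z)-\Phi(z')-\Phi'(0)(z-z')|\le C_\beta(|z|+|z'|)|z-z'|.$$
By (b) and (3),
$$|F\Phi(\hat\psi)-G_0\Phi(\psi)|\le C_\beta(\zeta^{1/2}h^{3/2}+\zeta^2)\le\beta h^2+C_\beta'\zeta^2.\qquad∎$$

The next lemma breaks the circularity described in the introduction. A score learned at a coarse resolution already detects all finer differences.

**Lemma 3.** Let $G_0\preceq F\preceq F'\preceq G_1$ be pairwise ordered, with Hellinger distances below a small absolute constant. Let $\psi$ be the score of $(G_0,G_1)$. Then
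$$f\le2(g_0+g_1),\qquad|F\psi|\le2h^2(G_0,G_1),\qquad F'\psi-F\psi\ge c\,h^2(F,F').$$

*Proof.* Let $\bar F=(F+F')/2$. Let $E$ be the set where the four densities are positive and within a factor 2 of each other. As the Hellinger distances are small, $\bar F(E)\ge1/2$. For $b\in E$ and $a>b$,
$$\frac{g_0(a)}{g_0(b)}\le\frac{f(a)}{f(b)}\le\frac{f'(a)}{f'(b)}\le\frac{g_1(a)}{g_1(b)},\tag{4}$$
and the inequalities reverse for $a<b$. This proves the first claim. The second holds because $G_0\psi\le F\psi\le G_1\psi$ and $G_1\psi=-G_0\psi=\|\psi\|_\mu^2/2$.

Let $\phi$ be the score of $(F,F')$. A score equals $\tanh(\xi/2)$, where $\xi$ is the log-likelihood ratio. For $|\xi_0|\le\log2$, the quantity $|\tanh(\xi/2)-\tanh(\xi_0/2)|$ is comparable to $\min(1,|\xi-\xi_0|)$. So (4) gives $|\psi(a)-\psi(b)|\ge c|\phi(a)-\phi(b)|$ for $b\in E$ and $\bar F$-almost every $a$. Since $\bar F\phi=0$ and both scores are nondecreasing,
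$$F'\psi-F\psi=\iint(\phi(a)-\phi(b))(\psi(a)-\psi(b))\,d\bar F\,d\bar F\ge c\,\bar F(E)\,\bar F\phi^2\ge c\,h^2(F,F').\qquad∎$$

The algorithm works in stages, each using a set $V$ of $m$ nodes. Let $q=1/\log\log n$. A *batch* includes each pair of distinct nodes of $V$ that is in no earlier batch, independently with probability $q$. A matrix defined on a batch is symmetric and zero elsewhere. Given a partition of $V\times V$ into *bins*, $\Pi$ replaces each entry of a matrix by the average over its bin.

**Algorithm 1 (one stage).** The input is $V$, a resolution $\epsilon\in(0,1]$, a symmetric matrix $\hat\Omega$ indexed by a set $U\supseteq V$, and small constants $\beta,\tau$. Put $\alpha=\tau^9$. Steps 1–5 involve only $V\times V$.

If $\epsilon>\alpha$, let $Z=A\,\mathbf 1\{|A|\le n(\log n)^{-3/4}\}/q$ on a batch, set $\check\Omega=[Z]_\kappa$, and go to step 4.

1. *Scores.* Cut $\mathbb R$ into intervals of length $\alpha\epsilon$, and bin the pairs by the interval containing $\hat\Omega(i,j)$. Draw one batch. For the interval with midpoint $x$, form two samples: the batch weights with $\hat\Omega(i,j)\in[x-6\epsilon,x-3\epsilon]$, and those with $\hat\Omega(i,j)\in[x+3\epsilon,x+6\epsilon]$. If both have size at least $q^2m^2\epsilon$, call the pairs of this bin *scored*, and let $\hat\psi_{ij}$ be the score fitted to the two samples. Otherwise let $\hat\psi_{ij}=0$.

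2. *Splitting.* Repeat the following $\lceil\alpha^{-2}\rceil$ times. On a new batch let $Y(i,j)=\hat\psi_{ij}(A(i,j))/q$. Let $w$ be a unit eigenvector of $Y-\Pi Y$ for the eigenvalue of largest magnitude. Obtain $z_i$ by rounding $\sqrt m\,w_i$ toward zero to a multiple of $\alpha$, with $z_i=0$ if $\sqrt m|w_i|>1/\alpha$. Split every bin by the value of $z_iz_j$.

3. *Averaging.* On a new batch let $Z=(A-\hat\Omega)/q$. Set $Z$ to zero on bins with fewer than $qm^2\epsilon$ pairs. Let $\check\Omega=[\hat\Omega+\Pi Z]_\kappa$.

4. *Laws.* Clip each entry of $\check\Omega$ to within $\epsilon$ of $\hat\Omega$, giving $\tilde\Omega$. Cut $\mathbb R$ into *cells* of length $\tau\epsilon$ and draw a new batch. Let $\hat F_I$ be the empirical law of the batch weights with $\tilde\Omega(i,j)$ in cell $I$. Call $I$ *usable* if this sample has size at least $\nu=\tau^3qm^2\epsilon$. For usable $I<I'$, compute $\hat\psi_{I,I'}$ and $\hat\chi_{I,I'}$ from $(\hat F_I,\hat F_{I'})$. Set $\hat\psi_{I',I}=-\hat\psi_{I,I'}$ and $\hat\psi_{I,I}=0$. Let $\hat\omega=\tau\epsilon\sum\hat\chi_{I,I'}$, summed over usable $I<I'$ that are $\lceil\kappa^{-4}/\tau\rceil$ cells apart.

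5. *Candidates.* As in nDFA, normalize the nonzero rows: $\tilde e_i=\tilde\Omega_i/|\tilde\Omega_i|_V$. Call $a$ *central* if $|\tilde e_a-\tilde e_b|_V\le2\tau\epsilon$ for at least $m/(4\kappa)$ nodes $b$. The *centres* are a maximal set of central nodes whose normalized rows are more than $6\tau\epsilon$ apart. For a centre $a$ and $\lambda\in\tau\epsilon\mathbb N$, the vector $\lambda\tilde e_a$ is a *candidate* if at least $\tau^2m$ nodes $b$ satisfy $|\tilde e_b-\tilde e_a|_V\le8\tau\epsilon$ and $\big||\tilde\Omega_b|_V-\lambda\big|\le3\tau$.

6. *Comparisons.* For $i\in U$, let $\mathcal Y_i$ be the set of candidates with $|y-\hat\Omega_i|_V\le2\epsilon$. Write $I(x)$ for the cell containing $x$. For $y,y'\in\mathcal Y_i$, say that $y$ *beats* $y'$ if
$$\sum_j\Lambda\big(\hat\psi_{I(y'_j),I(y_j)}(A(i,j))\big)\ge0.$$
The sum is over those $j\in V\setminus\{i\}$ for which both cells are usable and $\{i,j\}$ is in no batch. By antisymmetry, at least one of $y,y'$ beats the other.

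**Algorithm 2 (adaptive Distribution-Free Algorithm, aDFA).** Let $p=\eta/50$. *Run $L$* starts from $U=[n]$ and $\hat\Omega=0$.

1. For $r=0,\dots,L-1$, let $V$ be the first $m=\lceil pn(2^{(r-L)/2}+2^{-r})\rceil$ nodes of $U$. Perform a stage with $\epsilon=2^{-r}$ and constants $\beta_1,\tau_1$, and remove $V$ from $U$. For each $i\in U$, choose $y_i\in\mathcal Y_i$ to minimize the largest distance from $y_i$ to a candidate that beats it. Let $w_i$ minimize $|m^{-1}\check\Omega w-y_i|_V$ subject to $|w|_V\le\kappa^2$. Replace $\hat\Omega(i,j)$ by $m^{-2}w_i^\top\check\Omega w_j$.

2. Perform a final stage with $V=U$, $\epsilon=2^{-L}$ and constants $\beta_2,\tau_2$. Label $i\in U$ by the centre of a candidate in $\mathcal Y_i$ that is beaten by no candidate with another centre.

Perform runs $L=0,1,\dots,\lfloor\log_2n\rfloor$, and keep the first whose final stage has $n\hat\omega\le C_3\log n$. Its number of centres is $\hat K$. It labels all but at most $\eta n/10$ initial nodes. To label those, repeat everything with the node order reversed, and match the two labelings by maximal agreement. If a required choice does not exist, make it arbitrarily.

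The constants $\beta_1,\tau_1,C_3,\beta_2,\tau_2$ depend only on $\kappa$ and $\eta$, and are chosen below in this order. There are $O(\log^2n)$ stages. Each consists of polynomially many eigendecompositions, isotonic regressions and least squares problems, so aDFA runs in polynomial time.

## Optimality of aDFA

Within a stage, write $\omega=\omega(\epsilon)$ and $N=m\omega$. We consider stages with a deterministic set $V$ satisfying
$$N\ge(\eta/8)\log n,\qquad m\ge pn\epsilon.\tag{5}$$
The input $\hat\Omega$ has rank at most $\kappa$ and was computed without the weights inside $U$. By Lemma 1(a),
$$m\epsilon\ge c\sigma N,\tag{6}$$
and hence $m\ge\sqrt n$ for large $n$.

Call a statement *likely* if the probability that it fails while $\|\hat\Omega-\Omega\|_\infty\le\epsilon$ is $O(N^{-1/2})$. The constant $\tau$ is always sufficiently small in terms of $\beta$. Let $J^a$ be the union of the block ranges, each shortened by $a$ at both ends. A *grid type* is one with $t\in n^{-1}\mathbb Z\cap(0,2]$.

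**Lemma 4.** For each fixed small $a>0$, the following are likely.

(a) Each interval of length $t\ge\min(\epsilon,a)$ contains $\theta(j)$ for at most $Cmt$ nodes of $V$. Each subinterval of $T_k$ of length $t\ge a$ does so for at least $cmt$ nodes of $V$ with label $k$. Each label occurs at least $m/(2\kappa)$ times in $V$, and so $c|u-v|\le|x_u-x_v|_V\le|u-v|$.

(b) Each node belongs to $O(qm)$ batch pairs. Each interval $I\subset J^a$ of length at least $a\epsilon/3$ contains $\Omega(i,j)$ for at least $caqm^2|I|$ pairs of every batch.

(c) For all grid types $u,v$ and all $s\in\Sigma_\beta$, the sum $\sum_{j\in V}d_s(F_{x_u(j)},F_{x_v(j)})$ is within $qm\,\omega(|u-v|)$ of its expectation.

*Proof.* Part (a), the first claim of (b), and (c) follow from the Chernoff and Hoeffding inequalities and union bounds, since $m\epsilon\ge c\log n$ and $m\ge\sqrt n$.

For the remaining claim it suffices to treat the intervals of a grid of mesh $a\epsilon/9$. The density of $\Omega(1,2)$ is at least $ca$ on $J^a$, and its conditional density given node 1 is at most $C$. So each count has mean at least $caqm^2|I|$ and variance at most $C(m^2\epsilon+m^3\epsilon^2)$. By Chebyshev's inequality and (6), the total failure probability is $O(1/(q^2m\epsilon))=O(N^{-1/2})$. ∎

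We use two standard bounds for symmetric matrices of dimension at most $n$. First, suppose the entries of $W$ on and above the diagonal are independent, centred, bounded by $b$, and of variance at most $v$. Then, by [15, Corollary 3.12 and Remark 3.13], with probability at least $1-n^{-3}$,
$$\|W\|\le C(\sqrt{mv}+b\sqrt{\log n}),\tag{7}$$
where $m$ is the dimension. Second, for independent centred matrices $S_k$, [16, Fact 3.1 and Theorem 4.1] give
$$\mathbb E\Big\|\sum_kS_k\Big\|^2\le C\log n\sum_k\mathbb E\|S_k\|^2.\tag{8}$$

**Lemma 5.** It is likely that $\|\check\Omega-\Omega\|_F\le C\tau^3m\epsilon$ on $V\times V$.

*Proof.* Since $\Omega$ has rank at most $K\le\kappa$, every $M$ satisfies $\|[M]_\kappa-\Omega\|_F\le2\sqrt{2\kappa}\,\|M-\Omega\|$. It therefore suffices to bound the spectral error before truncation by $C\alpha^{1/3}m\epsilon$. Below we condition on the types and on all earlier batches and their weights.

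Suppose first that $\epsilon>\alpha$, so $m\ge p\alpha n$. Truncating the weights changes each mean by at most $2\sigma^2(\log n)^{3/4}/n=o(1)$. By (7), the noise has norm at most $C(\sigma\sqrt{n/q}+n(\log n)^{-1/4}/q)=o(n)$. This settles that case. Now let $\epsilon\le\alpha$.

*The scores.* By Lemma 4(b), a bin is scored whenever its midpoint $x$ lies in $J^{7\alpha}$. By Lemma 4(a), at most $C\alpha m^2$ pairs are unscored.

For a scored bin, let $G_0,G_1$ be the average laws of its two samples, and let $\psi$ be their score. The means in the two samples lie in $[x-7\epsilon,x-2\epsilon]$ and $[x+2\epsilon,x+7\epsilon]$. The means in the bin lie between these intervals. The relation $\preceq$ is preserved by averaging, and $\omega(14\epsilon)\le C\alpha$, so Lemma 3 applies. Together with Lemma 1(a), it shows that any two means $y\le y'$ in the bin satisfy
$$|F_y\psi|\le C\omega,\qquad F_{y'}\psi-F_y\psi\ge c\,\omega\,(y'-y)^2/\epsilon^2.\tag{9}$$
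By Lemma 2(a), all samples are $\zeta$-accurate with
$$\zeta^2\le\frac{C\log n}{q^2m^2\epsilon}\le\frac{C\omega\log n}{q^2N^2}=o(\omega).$$
Lemma 2(b), the first inequality in (3), and $f_y\le2(g_0+g_1)$ then give, uniformly,
$$F_y(\hat\psi-\psi)=o(\omega),\qquad F_y\hat\psi^2\le C\omega.$$

*The splitting.* Let $\bar Y(i,j)=F_{\Omega(i,j)}\psi$ for scored pairs, with $\psi$ the score of the initial bin. Let $\bar Y(i,j)=0$ otherwise. In each round $\|\mathbb EY-\bar Y\|_F=o(N)$, because only $o(m^2)$ pairs are unavailable to the batch.

The noise $W=Y-\mathbb EY$ has $\|W\|=o(N)$ by (7). There are $O(1/\epsilon)$ bins, so $\mathbb E\|\Pi W\|_F^2=O(\omega/(q\epsilon))=O(1/q)$. It is therefore likely that, in every round, $Y-\Pi Y$ is within $o(N)$ of $R=\bar Y-\Pi\bar Y$ in spectral norm.

The rounding satisfies $\|w-z/\sqrt m\|_1\le2\alpha\sqrt m$, and $\|R\|_\infty\le C\omega$. Hence $|z^\top Rz|/m\ge\|R\|-C\alpha N$. The matrix $zz^\top/m$ has Frobenius norm at most 1 and is constant on the new bins. So the new projection $\Pi'$ satisfies
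$$\|\Pi'\bar Y-\Pi\bar Y\|_F=\|\Pi'R\|_F\ge\|R\|-C\alpha N.$$
These increments are orthogonal, and $\|\bar Y\|_F\le CN$. Thus $\|R\|\le C\alpha N$ in some round.

In that round, since $\Omega-\hat\Omega$ has rank at most $2\kappa$ and $\hat\Omega$ varies by at most $\alpha\epsilon$ on each bin,
$$\langle R,\Omega\rangle=\langle R,\Omega-\hat\Omega\rangle+\langle R,\hat\Omega-\Pi\hat\Omega\rangle\le C\alpha Nm\epsilon.$$
On the other hand, let $X,X'$ be independent uniformly chosen entries of $\Omega$ in a scored bin $B$. By (9) and Jensen's inequality, the contribution of $B$ to $\langle R,\Omega\rangle$ is
$$\tfrac12|B|\,\mathbb E[(F_X\psi-F_{X'}\psi)(X-X')]\ge c\,\omega\epsilon^{-2}|B|\,\mathbb E|X-\mathbb EX|^3.$$
Unscored bins contribute zero and contain at most $C\alpha m^2$ pairs. It follows that $\sum_{i,j}|(\Omega-\Pi\Omega)(i,j)|^3\le C\alpha m^2\epsilon^3$. By Hölder's inequality,
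$$\|\Omega-\Pi\Omega\|_F\le C\alpha^{1/3}m\epsilon.\tag{10}$$
Further splitting can only decrease the left side.

*The averaging.* The small bins contain $o(m^2)$ pairs, as do the earlier batches. So (10) gives $\|\hat\Omega+\mathbb E\Pi Z-\Omega\|_F\le C\alpha^{1/3}m\epsilon$.

The noise in $\Pi Z$ is $\sum_B\xi_BE_B$, where $E_B$ is the indicator matrix of a large bin. The $\xi_B$ are independent and centred, with $\mathbb E\xi_B^2\le C\sigma^2/(q|B|)$. By Lemma 4(a), each row of $E_B$ has at most $Cm\epsilon$ ones, so $\|E_B\|\le Cm\epsilon$. Now (8) gives
$$\mathbb E\Big\|\sum_B\xi_BE_B\Big\|^2=O\Big(\log n\cdot\frac1\epsilon\cdot(m\epsilon)^2\cdot\frac{\sigma^2}{q^2m^2\epsilon}\Big)=O\Big(\frac{\sigma^2\log n}{q^2}\Big).$$
By (6) and Markov's inequality, this norm exceeds $\alpha m\epsilon$ with probability $O(1/(q^2N))$. ∎

Let $e_k$ be the common value of $\Omega_i/|\Omega_i|_V$ for nodes with label $k$. Let $u_i$ be a proper grid type with label $\ell(i)$ whose parameter is within $1/n$ of $\theta(i)$.

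**Lemma 6.** The following are likely.

(a) Every candidate $y$ satisfies $|y-x_{v_y}|_V\le C\tau\epsilon$ for a grid type $v_y=(l,t')$ with $t'$ within $C\tau$ of $T_l$. Every $\mathcal Y_i$ has at most $C/\tau$ elements and contains some $y_i^*$ with $|y_i^*-\Omega_i|_V\le C\tau\epsilon$. If the $e_k$ are more than $12\tau\epsilon$ apart, the centres correspond bijectively to the labels. In that case the centre of $y$ corresponds to the label of $v_y$, and the centre of $y_i^*$ to $\ell(i)$.

(b) $c\,\omega\le\hat\omega\le C\omega$.

(c) Conditionally on the types and on everything read before step 6, for all $i\in U$ and $y\in\mathcal Y_i$,
$$\mathbb P(y\text{ beats }y_i^*)\le\exp\Big(-\frac mnD(u_i,v_y)+C\beta N\Big).$$

*Proof.* Clipping does not increase any error. So $\tilde\Omega$ obeys the bound of Lemma 5, and also $\|\tilde\Omega-\Omega\|_\infty\le2\epsilon$.

(a) Call $b\in V$ *good* if $|\tilde\Omega_b-\Omega_b|_V$ and $|\tilde e_b-e_{\ell(b)}|_V$ are at most $\tau\epsilon$. Since $|\Omega_b|_V\ge\kappa^{-3}$, all but $C\tau^4m$ nodes are good. Good nodes are central, and the normalized row of every central node is within $3\tau\epsilon$ of some $e_k$. So there are at most $K$ centres, and each $e_k$ is within $7\tau\epsilon$ of the normalized row of a centre. This also bounds $|\mathcal Y_i|$.

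Among the $\tau^2m$ nodes supporting a candidate $\lambda\tilde e_a$, some $b$ is good. With $l=\ell(b)$, we have $|\tilde e_a-e_l|_V\le9\tau\epsilon$ and $\lambda e_l=x_{(l,t')}$ with $|t'-\theta(b)|\le C\tau$. Round $t'$ to the grid to get $v_y$. This is harmless because $1/n=o(\epsilon)$.

Given $i$, choose a centre with $|\tilde e_a-e_{\ell(i)}|_V\le7\tau\epsilon$, and choose $\lambda\in\tau\epsilon\mathbb N$ within $\tau\epsilon$ of $|\Omega_i|_V$. At least $c\tau m$ good nodes $b$ have $\ell(b)=\ell(i)$ and $|\theta(b)-\theta(i)|\le\tau$. They make $y_i^*=\lambda\tilde e_a$ a candidate. The claims about labels follow from the distances $3\tau\epsilon$, $7\tau\epsilon$ and $9\tau\epsilon$ just obtained.

(b) Call a pair *bad* if $|\tilde\Omega(i,j)-\Omega(i,j)|\ge\tau\epsilon/3$. There are at most $C\tau^4m^2$ bad pairs, and it is likely that the batch of step 4 contains at most $C\tau^4qm^2$. Let $b_I$ be the number in the sample of cell $I$. Then $\sum_Ib_I/\nu\le C\tau/\epsilon$.

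For usable $I$ and $x\in I$, convexity shows that the average law of the sample has squared Hellinger distance at most $\omega(2\tau\epsilon)+\omega(3\epsilon)b_I/\nu$ from $F_x$. Also $\log n/\nu=o(\omega)$. So $\hat F_I$ is $\zeta_I$-accurate for every $F_x$ with $x\in I$, where
$$\zeta_I^2=C\omega\,(\tau+b_I/\nu).\tag{11}$$
If $I\subset J^\tau$, then by Lemma 4(b) at least $2\nu$ batch pairs have their mean in the middle third of $I$. If such a cell is unusable, at least $\nu$ of these pairs are bad. Hence at most $C\tau/\epsilon$ cells inside $J^\tau$ are unusable.

By (11) and Lemma 2(b), $\hat\omega$ is within $C\sqrt\tau\,\omega$ of a quantity comparable to $\tau\epsilon\sum h^2(F_x,F_{x'})$, where $x,x'$ are the midpoints of $I,I'$. This sum has at most $C/(\tau\epsilon)$ terms, each at most $C\omega$. At least $c/(\tau\epsilon)$ terms come from cells inside $J^\tau$, and each of those is at least $c\omega$.

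(c) A candidate is a multiple of a row $\tilde\Omega_a$ by a factor at least $c$, and $\tilde\Omega_a$ is entrywise within $2\epsilon$ of $\Omega_a$. By Lemma 4(a), each cell contains at most $Cm\epsilon$ of its coordinates. So (11) gives $\sum_j\zeta_{I(y_j)}^2\le C\tau N$, summed over coordinates in usable cells.

We next count omitted columns. At most $C\tau m$ coordinates lie in unusable cells inside $J^\tau$. If $I(y_j)\not\subset J^\tau$, then either $|y_j-x_{v_y}(j)|>\sqrt\tau$, or $\theta(j)$ is within $C\sqrt\tau$ of an end of $T_{\ell(j)}$. Thus step 6 omits at most $C\sqrt\tau\,m$ columns.

Write $u=u_i$, $v=v_y$ and $y^*=y_i^*$. Then $|u-v|\le C\epsilon$. Choose $s\in\Sigma_\beta$ to maximize the expectation in Definition 1. In column $j$, apply Lemma 2(c) with $F=F_{\Omega(i,j)}$, $G_0=F_{y_j^*}$ and $G_1=F_{y_j}$. Then use Lemma 1(c) to replace $(G_0,G_1)$ by $(F_{x_u(j)},F_{x_v(j)})$.

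By Lemma 1(a), any two vectors with $|z-z'|_V\le r\epsilon$ satisfy $\sum_jh^2(F_{z_j},F_{z'_j})\le C(r+r^2)N$. So the error terms multiplied by $\beta$ sum to at most $CN$, and those multiplied by $C_\beta$ sum to at most $C\tau N$. The weights read in step 6 are conditionally independent with their original laws. Markov's inequality now gives
$$\log\mathbb P(y\text{ beats }y^*)\le-\sum_{j\in V}d_s(F_{x_u(j)},F_{x_v(j)})+(C\beta+C_\beta\sqrt\tau)N.$$
Conclude by Lemma 4(c), (1) and $\frac mnD(u,v)\le CN$. ∎

**Lemma 7.** There are constants $\beta_1,\tau_1,C_1$ such that, if $N\ge C_1\log n$, the update in Algorithm 2 is likely to satisfy $\|\hat\Omega-\Omega\|_\infty\le\epsilon/2$.

*Proof.* Fix a small $b>0$ and take $\tau\le cb$. If $|y-y_i^*|_V\ge b\epsilon$, then $|u_i-v_y|\ge b\epsilon/2$, and Lemma 1 gives $\frac mnD(u_i,v_y)\ge cb^2N$. Take $\beta_1$ small in terms of $b$, then $\tau_1$ small and $C_1$ large. By Lemma 6(c), with probability $1-O(n^{-2})$ no such $y$ beats $y_i^*$, for any $i$. One of $y_i,y_i^*$ beats the other, so the choice of $y_i$ gives $|y_i-y_i^*|_V\le b\epsilon$.

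Let $\theta_k\in\mathbb R^V$ have entries $\theta(j)\mathbf 1\{\ell(j)=k\}$, and put $w_i^0=\theta(i)\theta_{\ell(i)}/|\theta_{\ell(i)}|_V^2$. Write $\Omega_V$ for the $V\times V$ block of $\Omega$. Then
$$|w_i^0|_V\le\kappa^2,\qquad m^{-1}\Omega_Vw_i^0=\Omega_i\text{ on }V,\qquad m^{-2}(w_i^0)^\top\Omega_Vw_j^0=\Omega(i,j).$$
Lemma 5 and the definition of $w_i$ give $|m^{-1}\Omega_V(w_i-w_i^0)|_V\le Cb\epsilon$. In $m^{-2}w_i^\top\check\Omega w_j$, replace $\check\Omega$ by $\Omega_V$, then $w_i$ by $w_i^0$, then $w_j$ by $w_j^0$. Each replacement costs at most $Cb\epsilon$. Choose $b$ so that the total is at most $\epsilon/2$. ∎

Let $\mathrm{err}(\hat\ell)$ be the number of misclassified nodes, minimized over permutations of the labels.

**Theorem 1.** Under Assumptions 1 and 2, with probability tending to one, the output of aDFA satisfies
$$\mathrm{err}(\hat\ell)\le n^{1+\eta}e^{-D}.$$
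If $D\ge\eta\log n$, then also $\hat K=K$ with probability tending to one.

*Proof.* We may assume $D\ge\eta\log n$, since otherwise the bound is trivial. Then $n\omega(1)\ge D/8$ by Lemma 1(b) and $\omega(2)\le4\omega(1)$.

*Choice of the run.* Call $L$ *safe* if $L=0$ or $n\omega(2^{-L})\ge C_2\log n$. By Lemma 1(a), stage $r$ of run $L$ has $N\ge c\,2^{(L-r)/2}n\omega(2^{-L})$. For large $C_2$, every stage of a safe run satisfies (5), and Lemma 7 applies inductively to its updates.

The failure probabilities decrease geometrically in $L-r$, and also as $L$ decreases. So with probability $1-O((\log n)^{-1/2})$, the conclusions of Lemmas 4–7 hold in all safe runs.

The largest safe $L$ has $n\omega(2^{-L})\le4C_2\log n$. By Lemma 6(b), we can fix $C_3$ so that the selected run is safe and satisfies
$$n\omega(2^{-L})\le C_4\log n.\tag{12}$$
Neither $C_3$ nor $C_4$ depends on $\beta_2,\tau_2$. Consider the final stage of any safe run satisfying (12).

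*Number of communities.* For $k\ne l$, let $\delta=\max_a|P(k,a)-P(l,a)|$. Taking $t=t'\in T_k\cap T_l$ gives $\eta\log n\le D\le2n\omega(\delta)$. With (12) and Lemma 1(a), this yields $\delta\ge c\epsilon$.

Write $e_k=x_u$ and $e_l=x_v$, where $u=(k,t)$, $v=(l,t')$ and $t\ge1$. Then $\delta\le t\delta\le|u-v|+|t-t'|\le2|u-v|$. Hence $|e_k-e_l|_V\ge c\epsilon$. For small $\tau_2$, Lemma 6(a) shows that the centres correspond bijectively to the labels.

*Error probability.* Node $i$ is labelled correctly unless a candidate $y$ with another centre beats $y_i^*$. For such $y$, write $u_i=(k,t)$ and $v_y=(l,t')$. We claim that $D\le(1+\beta_2)D(u_i,v_y)$. Let $t''$ be the point of $T_l$ nearest to $t'$, so $|t''-t'|\le C\tau_2$.

If $|u_i-v_y|>1/(4\kappa)$, replace $t'$ by $t''$ and apply Lemma 1(d). Otherwise $|t-t'|\le1/(4\kappa)$, and we multiply both types by $\lambda=t''/t'$. If $t'>\max T_l$, then $t\ge\lambda t\ge\max T_l-1/(4\kappa)\ge\min T_k$ by the overlap assumption. If $t'<\min T_l$, then $t\le\lambda t\le\min T_l+\lambda/(4\kappa)\le\max T_k$. Both new types are proper, and Lemma 1(d) again proves the claim.

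Put $D'=\min(D,2\log n)$. We have $m\ge(1-\eta/10)n$ and $N\le C_4\log n$. For small $\beta_2$, Lemma 6(c) bounds the conditional expected number of errors in the run by $n^{1+\eta/2}e^{-D'}$.

Apply Markov's inequality and a union bound over the $O(\log n)$ runs. With probability tending to one, both selected runs make at most $n^{1+3\eta/4}e^{-D'}=o(n)$ errors, so their labels are matched correctly. If $D>2\log n$, this bound is less than one and there are no errors. ∎

**Theorem 2.** Under Assumptions 1 and 2, suppose $D\le(1-2\eta)\log n$. Let $\hat\ell$ be any estimator, possibly randomized and possibly depending on $\mathcal F$, $K$, $P$ and the law of the types. With probability tending to one,
$$\mathrm{err}(\hat\ell)\ge n^{1-\eta}e^{-D}.$$

*Proof.* There are boundedly many permutations of the labels, so it suffices to bound the number of errors without permuting.

*Ambiguous nodes.* Choose proper $u=(k,t)$ and $v=(l,t')$ with $k\ne l$ and $D(u,v)\le D+1$. We perturb them at random.

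If $|u-v|>1/(4\kappa)$, move $t$ and $t'$ to uniform points of short subintervals of $T_k$ and $T_l$ containing them. Otherwise multiply both types by a common $\lambda$, uniform on a short interval. This interval lies just above 1 if $t$ is below the midpoint of $T_k\cap T_l$, and just below 1 if not.

By Lemma 1(d), we obtain a random pair of proper types with $D(u',v')\le(1+\beta)(D+1)$. Both marginals have density at most $C_\beta$ with respect to the law of a node's type. By Lemma 1(b), $\omega(|u'-v'|)\le C\log n/n$.

The type of a node can therefore be generated as follows. With probability $c_\beta$ the node is *ambiguous*: it draws a pair $(u',v')$, and a fair coin selects one member. Otherwise it draws from a residual law. Let $S$ be the set of ambiguous nodes among the first $\lfloor n/\log^3n\rfloor$. With probability tending to one, $|S|\ge c_\beta n/(2\log^3n)$.

Reveal $S$, the pairs of its nodes, all other types, and all weights not inside $S$. Given this information the coins are independent. Let $b_i$ be the smaller posterior probability of coin $i$, and let $B=\sum_{i\in S}b_i$.

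*Size of $B$.* Before the weights are revealed, the $b_i$ are conditionally independent with means $\frac12\int\min(g_0,g_1)$. Here $g_0,g_1$ are the two product densities of the weights from $i$ to $[n]\setminus S$.

Let $\Gamma(s)=\log\int g_0^{1-s}g_1^s$, a convex nonpositive function. Each column contributes $\log(1-d_s)$ with $d_s=O(\log n/n)$, and the first $n/\log^3n$ columns contribute $o(1)$. By Hoeffding's inequality for the other columns and (1), with probability tending to one,
$$\inf_s\Gamma(s)\ge-D-C\beta\log n\quad\text{for all }i\in S.$$

Let $s$ minimize $\Gamma$ on $[\beta,1-\beta]$. Under the law with density $e^{-\Gamma(s)}g_0^{1-s}g_1^s$, the variable $\xi=\log(g_1/g_0)$ is a sum of independent terms and has mean $\Gamma'(s)$. Its variance is at most $C_\beta\log n$, because $z^s\log^2z\le C_\beta(\sqrt z-1)^2$ for all $z>0$.

Either $\Gamma'(s)=0$ or $s$ is an endpoint. In both cases, convexity and $\Gamma\le0$ give $\max\{s\Gamma'(s),(s-1)\Gamma'(s)\}\le2\beta|\Gamma(s)|$. By Jensen's inequality,
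$$\int\min(g_0,g_1)=e^{\Gamma(s)}\,\mathbb Ee^{-\max\{s\xi,(s-1)\xi\}}\ge\exp\big((1+2\beta)\Gamma(s)-C_\beta\sqrt{\log n}\big).$$
For small $\beta$, Chebyshev's inequality now gives $B\ge n^{1-\eta/2}e^{-D}\ge n^\eta$ with probability tending to one.

*Weights inside $S$.* Condition on the revealed information. Let $\mathbb P$ be the joint law of the coins and the weights inside $S$. Each such weight has four possible laws, at mutual squared Hellinger distance at most $C\log n/n$. Let $\bar F_{ij}$ be their average, and let $F^0_{ij}$ be the one given by the more probable values of the two coins.

Define $\mathbb Q$ by keeping the law of the coins and drawing the weights independently of them, from $(1-n^{-3})F^0_{ij}+n^{-3}\bar F_{ij}$. If both coins take their more probable values, the pair contributes at most $2n^{-3}$ to $\mathrm{KL}(\mathbb P\|\mathbb Q)$. Otherwise, which has probability at most $b_i+b_j$, it contributes at most $C\log^2n/n$. This follows from $z\log z-z+1\le C\log n\,(\sqrt z-1)^2$ for $0\le z\le4n^3$. Hence
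$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le o(1)+C|S|B\log^2n/n=o(B).$$

Let $\mathcal E$ be the event of at most $B/2$ errors on $S$. Under $\mathbb Q$, given the estimator's output, the errors are independent with probabilities at least $b_i$. So $\mathbb Q(\mathcal E)\le e^{-B/8}$. The inequality $\mathbb P(\mathcal E)\log(1/\mathbb Q(\mathcal E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$ gives $\mathbb P(\mathcal E)\to0$. ∎

**Corollary 1.** Suppose $D/\log n\to d\in[0,\infty]$.

- If $d>1$, aDFA with $\eta<d-1$ recovers $K$ and all labels with probability tending to one.
- If $d<1$, every estimator fails to recover all labels with probability tending to one. The optimal exponent of $n$ in the number of errors is $1-d$, whether or not $\mathcal F$ is known.

In the following examples, Assumption 2 holds for sufficiently large $\kappa$.

**Example 1 (additive noise).** Let $F_x$ be the law of $x+\xi$. Here $\xi$ has any centred log-concave density, possibly depending on $n$, with standard deviation $\sigma_0$ between a positive constant and $O(\sqrt{n/\log n})$. Log-concavity gives item 1. Item 2 holds because $h^2$ depends only on $|x-y|$ and is nondecreasing in it by (2). The density is unimodal and bounded by $1/\sigma_0$, so $\omega(t)\le t/\sigma_0$, which gives item 3. This covers Normal, Logistic, double exponential and additive uniform noise.

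**Example 2 (multiplicative noise).** Let $P$ be positive, and let $F_x$ be the law of $x\xi$. Here $\xi>0$ is fixed, has mean 1 and finite variance, and $\log\xi$ has a log-concave density. The same argument applies on the logarithmic scale. This covers Exponential, Gamma, Uniform, log-normal and finite-variance Pareto weights.

**Example 3 (discrete weights).** Let $P$ be positive. Take a Bernoulli, Poisson or Binomial variable with mean $\rho x$, where $c\log n/n\le\rho\le1/2$, and divide it by $\rho$. Then $h^2(F_x,F_y)\asymp\rho(x-y)^2$ and $\sigma^2=1/\rho$. As $\rho\to0$,
$$d_s(F_x,F_y)\sim\rho\{(1-s)x+sy-x^{1-s}y^s\}.$$
So $D$ becomes the Chernoff–Hellinger divergence of [1], minimized over the two degree parameters. Signed $\pm1$ weights with mean $\rho x$ and any signs in $P$ are covered in the same way, with $\rho^2$ in place of $\rho$ in the sparsity condition, in $h^2$ and in $\sigma^2$.

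**Example 4 (equal moments, different thresholds).** Take two equally likely communities, with $P(1,1)=P(2,2)=1$ and $P(1,2)=e^{-\delta}$, where $\delta\to0$. The Uniform law on $[0,2x]$ and the Gamma law with shape 3 and mean $x$ both have variance $x^2/3$. With $r=\log(y/x)\to0$, they satisfy, respectively,
$$d_s\sim sr_++(1-s)r_-,\qquad d_s\sim\tfrac32s(1-s)r^2.$$
In Definition 1, $r=\log(t'/t)\pm\delta$ with equal probabilities. The infimum is attained asymptotically at $t=t'$, so
$$D_{\rm Uniform}\sim n\delta/2,\qquad D_{\rm Gamma}\sim3n\delta^2/8.$$
The exact recovery thresholds are $\delta=2(\log n)/n$ and $\delta=\sqrt{8\log n/(3n)}$. By Theorem 2, no guarantee stated in terms of means and variances can pass the second. The bound for nDFA in [5, Corollary 1] needs $\delta\gg\sqrt{\log n/n}$ merely for a vanishing fraction of errors.

**Proposition 1.** Theorem 1 is false, for every algorithm, if item 1 of Assumption 2 is removed. More precisely, for $\kappa$ large and any estimator, there are models satisfying the other assumptions, with $D\asymp\sqrt n$, on which it makes at least $n^{1-\eta}$ errors with probability tending to one. With $\mathcal F$ known, exact recovery in these models is possible.

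*Proof.* Use Example 4 with $\delta=n^{-1/2}$ and $\theta(i)$ uniform on $[1/2,1]$. Let $\pi$ permute $R$ equal subintervals of $[0,1]$ by translations. Let $F_x$ be the law of $\xi+\varsigma\,\pi(X)/2$, where $\xi\in\{0,2\}$ has mean $x$, $\varsigma$ is a fair sign, and $X$ is uniform on $[0,x]$, all independent.

The weight almost surely determines $\xi$, $\varsigma$ and $\pi(X)$. So $h^2(F_x,F_y)\asymp|x-y|$, items 2 and 3 hold, and $D\asymp\sqrt n$. Knowing $\pi$, one can compute the uniform weights $2X$ and recover all labels by Theorem 1.

Now choose $\pi$ uniformly at random, and let $R\to\infty$ with $n$ fixed. With probability tending to one, the variables $X$ of the different pairs fall in distinct subintervals, each contained in the corresponding range $[0,x]$. So the $\pi(X)$ converge in total variation to independent uniform variables, independent of the types and the $\xi$.

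For $R$ large in terms of $n$, the estimator can therefore be simulated, up to $o(1)$ in total variation, from the network of the $\xi$ alone. That network satisfies both assumptions and has $D=O(1)$. Apply Theorem 2 with $\eta/2$, and choose $\pi$ by averaging. ∎

## Conclusion

Under Assumptions 1 and 2, the error exponent and the exact recovery threshold of DCDFM are the same whether or not the edge distribution is known, and they are attained in polynomial time. The optimal performance depends on the Hellinger geometry of the family and is not determined by its variance.

The result has limits. Degree parameters are random and of comparable size, the entries of $P$ are bounded away from zero, and $K$ is bounded. The factor $n^\eta$ makes Theorem 1 uninformative when $D=o(\log n)$. The constants in aDFA are very large, so it is a theoretical construction and we report no experiments. Power-law degrees, families that violate item 2 of Assumption 2, and a practical version of the algorithm remain open.

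## References

1. Abbe, E. & Sandon, C. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS* (2015).
2. Karrer, B. & Newman, M. E. J. Stochastic blockmodels and community structure in networks. *Phys. Rev. E* **83**, 016107 (2011).
3. Gao, C., Ma, Z., Zhang, A. Y. & Zhou, H. H. Community detection in degree-corrected block models. *Ann. Statist.* **46** (2018).
4. Arts, L. A threshold constant for exact community recovery in the degree-corrected Poisson stochastic block model. arXiv:2609.15793 (2026).
5. Qing, H. Degree-corrected distribution-free model for community detection in weighted networks. arXiv:2111.10553 (2021).
6. Xu, M., Jog, V. & Loh, P.-L. Optimal rates for community estimation in the weighted stochastic block model. *Ann. Statist.* **48**, 183–204 (2020).
7. Montanari, A., Ruan, F. & Yan, J. Adapting to unknown noise distribution in matrix denoising. arXiv:1810.02954 (2018).
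8. Compton, S. & Valiant, G. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730 (2025).
9. Dykstra, R., Kochar, S. & Robertson, T. Inference for likelihood ratio ordering in the two-sample problem. *J. Amer. Statist. Assoc.* **90** (1995).
10. Frieze, A. & Kannan, R. Quick approximation to matrices and applications. *Combinatorica* **19** (1999).
11. Kalai, A. T. & Sastry, R. The Isotron algorithm: high-dimensional isotonic regression. *COLT* (2009).
12. Birgé, L. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42** (2006).
13. Karlin, S. *Total Positivity* (Stanford University Press, 1968).
14. Klein, T. & Rio, E. Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33** (2005).
15. Bandeira, A. S. & van Handel, R. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* **44** (2016).
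16. Tropp, J. A. The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII* (2016). arXiv:1506.04711.
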